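# Interacting particle approximations of unstable measure-valued systems. The $N^2$ horizon on hyperbolic attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-particle approximations of discrete time measure-valued systems that may depend sensitively on their initial condition. The transition densities are assumed to be bounded below and smooth in the measure. Without stability, the usual error estimates stop at times of order $\log N$. We go further by coupling the whole particle trajectory with an exact solution having a random initial condition.

In general, the coupling error is controlled by a polynomial in the horizon and in a condition number of the linearized equation. On a mixing, uniformly hyperbolic attractor we determine the optimal coupling probability. After a transient of $O(\log N)$ steps, the particles can be kept within $O(\sqrt{\log N/N})$ of a typical exact solution for $o(N^2)$ steps, with probability tending to one. At time $sN^2$ the least probability of failure tends to $2\mathcal N(\sqrt{s\mathcal V}/2)-1$, where $\mathcal N$ is the normal distribution function and $\mathcal V\ge0$ is a constant. The horizon $N^2$ is therefore sharp whenever $\mathcal V>0$, which we verify for an explicit master equation.

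*Key words and phrases.* Measure-valued systems, interacting particle systems, master equations, shadowing, SRB measures, coupling.

## 1. Introduction

**1.1. Measure-valued systems.** Consider a recursion on the probability measures of a space $E$,

$$\eta_n=\phi(n,\eta_{n-1}).\tag{1}$$

Del Moral [7] approximated (1) by letting $\eta^N_n$ be the empirical measure of $N$ independent draws from $\phi(n,\eta^N_{n-1})$. He proved convergence at each fixed time and applied the method to nonlinear filtering and to the master equations of physics. The long time behavior of the algorithms was among the questions he left open.

For filtering, the question has been answered in many cases through the stability of (1). Master equations need not be stable, and their solutions can be chaotic [18]. The general error bounds have the form $e^{Cn}/\sqrt N$. In the chaotic case this reflects a real effect: a single sampling error carries the algorithm away from the intended solution in $O(\log N)$ steps. Simulations are nevertheless run for much longer, in the hope that their output still resembles an exact solution, and a typical one. We ask for how long this is true.

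To make the question precise, we look for a coupling between the particle system and an exact solution whose initial condition has a *prescribed* law. The two must be close at *every* step of a time window. Throughout, the transition densities are bounded below and smooth in the measure, and distances are taken in a Hilbert norm such as a negative Sobolev norm. The results cover both the algorithm of [7] and the usual McKean particle system.

Theorem 1 concerns an arbitrary time-inhomogeneous system of this kind, with a finite-dimensional random initial condition. It bounds the probability of failure on $[0,T]$ by

$$\mathbb P(L_T>L)+C\,L^4T^3(\log N)^{3/2}/\sqrt N,$$

where $L_T$ is a condition number of the linearized equation and $L\ge1$ is arbitrary. Exponential growth along the family of exact solutions does not increase $L_T$.

Theorem 2 concerns a mixing, uniformly hyperbolic attractor. Here typical solutions are those distributed according to the Sinai–Ruelle–Bowen (SRB) measure. After a logarithmic transient, the coupling succeeds for $o(N^2)$ steps, and we compute the limit of the optimal failure probability at times $sN^2$. Unless a certain asymptotic variance $\mathcal V$ vanishes, every coupling fails on longer windows. As a by-product, time averages of smooth observables have bias $O(1/N)$.

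The exponent 2 has the following origin. The particle trajectory is shadowed by an exact solution. Relative to a typical solution, this shadow has a likelihood ratio with one factor per time step. Each factor could differ from 1 by $N^{-1/2}$, but that term cancels by parity. The next term, of order $1/N$, is centered, so $N^2$ steps are needed to detect it.

We do not claim that the exponents in Theorem 1 are optimal. The sharp horizon is proved only under uniform hyperbolicity.

Section 2 introduces the systems and expands the sampling error. Section 3 proves the general coupling theorem. Section 4 treats hyperbolic attractors and ends with an example in which $\mathcal V>0$.

**1.2. Earlier work.** Estimates for particle systems that are uniform in time go back to Del Moral and Guionnet [8]; see also [9] and the recent paper [24]. They rest on stability of the limiting flow. The estimates for exponentially long times in [4, 15] hold near a stable equilibrium. When the flow has a neutral direction, sampling errors can already accumulate over times of order $N$ [2]. Without stability, limits of stationary laws are known to be carried by the recurrent part of the flow [1].

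In finite dimensions, small random perturbations of hyperbolic attractors have stationary laws close to the SRB measure [12, 26], and quantitative perturbation theory is available [11]. These results concern stationary laws. Couplings that may fail during a small fraction of the time are studied by Ornstein and Weiss [16]; see also [25].

The shadowing lemma does give closeness at every step, but it says nothing about the law of the shadowing orbit. Chandramoorthy and Wang [5] showed, for deterministic perturbations on an infinite time interval, that this orbit can be almost surely atypical. To our knowledge, the time during which it remains typical under sampling noise has not been determined before, even in finite dimensions.

Several ingredients come from elsewhere. Gaussian approximation along a shadowing orbit is Kifer's method [12]. Condition numbers like $L_T$ are used in numerical shadowing [23]. Weak noise corrections to the weights of periodic orbits were computed for Gaussian noise in [6]. Our coupling can be viewed as an approximate intertwining in the sense of Rogers and Pitman [20].

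## 2. Preliminaries

Put $\varepsilon=N^{-1/2}$. The constants $C,c>0$ and $\vartheta\in(0,1)$ may change from line to line. They do not depend on $N$, on time or on the orbit considered. We write $\gamma_S$ for the centered Gaussian density with covariance $S$.

**2.1. Smooth systems.** Let $(E,\lambda)$ be a probability space, $H$ a separable real Hilbert space, and $\iota:E\to H$ a measurable map with $\|\iota\|\le1$. A probability measure $\eta$ is represented by $\bar\eta=\int\iota\,d\eta$. Let $M$ be the closure of the set of these points. It is convex, and we fix an open convex neighborhood $O$ of $M$.

We consider maps $\phi(n,\eta)=\eta K_{n,\eta}$, where $K_{n,\eta}(\xi,d\xi')=k_n(\eta,\xi,\xi')\lambda(d\xi')$ is a Markov kernel. The following hypothesis is always in force.

**(H)** We have $k_n\ge c_0>0$. For each $q\ge1$ there are functions $p^q_n$ on $O\times E^q$ such that

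$$\int\eta(d\xi)\prod_{j=1}^qk_n(\eta,\xi,\xi_j)=p_n^q(\bar\eta;\xi_1,\dots,\xi_q).$$

They are infinitely differentiable in the first variable. Each derivative, including that of order zero, is bounded uniformly in $n$ and in all the variables. For $x\in O$, the function $p^1_n(x;\cdot)$ is a probability density.

For instance, let $E$ be a torus, $H=H^{-s}(E)$ with $s>\dim E/2$, and $\iota(\xi)=\delta_\xi$, the norm being suitably scaled. Consider a master equation as in [7, Section 3.3.2],

$$X_n=X_{n-1}+b\big(X_{n-1},V*\eta_{n-1}(X_{n-1})\big)+W_n,\qquad \eta_n=\operatorname{Law}(X_n).$$

If $b$, $V$ and the density of $W_n$ are smooth, and this density is positive, then (H) holds. Indeed, $p^q(x;\cdot)$ is the pairing of $x$ with an element of $H^s$ depending smoothly on $x$. Off $M$, one divides $p^1$ by the total mass of $x$ and takes $O$ small.

**2.2. The particle systems.** Given the past $\mathcal F_{n-1}$, the particles $\xi^1_n,\dots,\xi^N_n$ are independent, with laws $K_{n,\eta^N_{n-1}}(\xi^i_{n-1},\cdot)$. Their empirical measure is $\eta^N_n$.

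When $k_n(\eta,\xi,\cdot)$ does not depend on $\xi$, this is the algorithm of [7, (17)], and (H) needs checking only for $q=1$. Any system satisfying (H) can be simulated in that way, by replacing $k_n$ with $p^1_n$.

Set $x_n=\bar\eta^N_n$ and $\Phi_n(x)=\int\iota\,p^1_n(x;\cdot)\,d\lambda$. Exact solutions satisfy $z_n=\Phi_n(z_{n-1})$, whereas

$$x_n=\Phi_n(x_{n-1})+\varepsilon\zeta_n,\qquad \zeta_n=\varepsilon\sum_{i=1}^NY^i.$$

The $Y^i$ are conditionally independent and centered, and $\|Y^i\|\le2$. Hoeffding's inequality in Hilbert space [19] gives

$$\mathbb P(\|\zeta_n\|>r\mid\mathcal F_{n-1})\le2e^{-r^2/8}.\tag{2}$$

The conditional covariance of $\zeta_n$ is $\Gamma_n(x_{n-1})$, where

$$\Gamma_n(x)=\tfrac12\iint(\iota(\xi)-\iota(\xi'))^{\otimes2}\,p^2_n(x;\xi,\xi')\,\lambda(d\xi)\lambda(d\xi').$$

On $M$ its trace is at most 1, and $\langle e,\Gamma_n(x)e\rangle\ge c_0^2\operatorname{Var}_\lambda\langle e,\iota\rangle$. The derivative of $p^1_n$ is bounded and has integral zero. Hence the Cauchy–Schwarz inequality gives a constant $\kappa\ge1$ such that

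$$\Phi_n'(x)\Phi_n'(x)^*\le\kappa\,\Gamma_n(x),\qquad x\in M.\tag{3}$$

This form of the Cramér–Rao inequality ensures that the sampling noise reaches every unstable direction.

**2.3. Expansion of the sampling error.** The noise is discrete, so we use Edgeworth expansions only for smooth functions. The next lemma is a variant of a known result [10]. We prove it in order to record the dependence on $x$ and the parity.

**Lemma 1.** *Let $f:H\to\mathbb R$ be smooth, with $\|\nabla^jf(w)\|\le c_j(1+\|w\|)^b$ for all $j\ge0$. Put $x=x_{n-1}$, and let $G_x$ be centered Gaussian with covariance $\Gamma_n(x)$. For every $j_0$,*

$$\mathbb E[f(w+\zeta_n)\mid\mathcal F_{n-1}]=\sum_{j<j_0}\varepsilon^j\,\mathbb E\,(P_j(x)f)(w+G_x)+O\big(\varepsilon^{j_0}(1+\|w\|)^b\big).$$

*Here $P_0=1$. Each $P_j(x)$ is a sum of constant coefficient differential operators of orders $l\le3j$ with $l\equiv j\pmod2$. Their coefficients are smooth in $x$, with bounded derivatives.*

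*Proof.* Let $\mathsf T_i$ be convolution with the law of $\varepsilon Y^i$, that is, $\mathsf T_if=\mathbb Ef(\cdot+\varepsilon Y^i)$. Let $\mathsf G_i$ be the same operator for a Gaussian vector with the same covariance, and put $\mathsf R_i=\mathsf T_i-\mathsf G_i$.

These operators commute. Products of $\mathsf T$'s and $\mathsf G$'s with distinct indices preserve the growth bounds, uniformly in $N$. By Taylor's formula, each $\mathsf R_i$ contributes a factor $O(\varepsilon^3)$ and uses three derivatives.

Expand $\prod_i(\mathsf G_i+\mathsf R_i)$ from left to right, stopping a term once it contains $j_0$ factors $\mathsf R_i$. There are at most $N^{j_0}$ stopped terms, so their sum is $O(\varepsilon^{j_0})$. Let $r_i$ be the truncation at order $\varepsilon^{3j_0}$ of the formal series

$$\mathbb E e^{\varepsilon Y^i\cdot\nabla}\,e^{-\varepsilon^2\mathbb E(Y^i\cdot\nabla)^2/2}-1.$$

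Its terms are $\varepsilon^l$ times operators of order $l\ge3$, and $\mathsf R_i=\mathsf G_ir_i+O(\varepsilon^{3j_0})$. Consequently

$$\prod_i\mathsf T_i=\Big(\prod_i\mathsf G_i\Big)\sum_{j<j_0}e_j(r_1,\dots,r_N)+O(\varepsilon^{j_0}),$$

where the $e_j$ are the elementary symmetric polynomials.

By Newton's identities, $e_j$ is a polynomial, independent of $N$, in the power sums $\sum_ir_i^m$. A term of order $l$ in a power sum is $\varepsilon^{l-2}$ times an average over $i$ of products of moments of $\iota(\xi^i_n)$. By (H), this average is an integral against some $p^q_n(x;\cdot)$. Finally, a product of $m$ such terms of total order $l\ge3m$ carries the factor $\varepsilon^{l-2m}$. This gives the assertions on order and parity. □

Differentiating $\mathbb Ef(w+G_x)$ along a segment of $M$ replaces $f$ by $\frac12\operatorname{tr}(\dot\Gamma_n\nabla^2f)$. The terms of the expansion are therefore smooth in $(x,w)$.

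**2.4. Couplings.** We use the following observation. Let $P,P'$ be probability measures, and let $\mathbf Q$ be a measure on the product space with marginals $\mathbf Q_1,\mathbf Q_2$. Suppose that $\mathbf Q_1\le(1+\alpha)P$ and that $\mathbf Q_2\wedge P'$ has mass at least $1-\alpha'$. Then some coupling of $P$ and $P'$ gives probability at least $1-\alpha-\alpha'$ to any set carrying $\mathbf Q$.

To see this, multiply $\mathbf Q$ by $(1+\alpha)^{-1}\,d(\mathbf Q_2\wedge P')/d\mathbf Q_2$, and add the normalized product of the missing parts of the two marginals.

## 3. Convergence of the trajectories

**3.1. The condition number.** In this section the initial law depends on a parameter:

$$\eta_1=p_1(t;\cdot)\lambda,\qquad t\in O_0,$$

where $O_0\subset\mathbb R^d$ is open and convex. We assume that $p_1\ge c_0$ and that $p_1$ and all its derivatives in $t$ are bounded. The first particles are independent draws from this law. We regard this as a step of the kind described above, with $H$ replaced by $\mathbb R^d$ at time 0. Thus the exact solution $z(t)$ starts from $z_0=t$, and $x_0$ is the parameter given to the algorithm.

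Along $z(t)$ put

$$A_n=\Phi'_n(z_{n-1}),\qquad A_{n,j}=A_n\cdots A_{j+1},\qquad D_n=\partial_tz_n=A_{n,0}.$$

Fix a horizon $T$. If $D_T$ is injective, define

$$B_n=(D_T^*D_T)^{-1}D_T^*A_{T,n},\qquad \Pi_n=D_nB_n.$$

Then $B_nD_n=I$. The $\Pi_n$ are projections onto the tangent planes of the family of solutions, and $A_n\Pi_{n-1}=\Pi_nA_n$. Moreover $\Pi_0=I$, and $\Pi_T$ is orthogonal. The *condition number* is

$$L_T(t)=\max_{0\le j\le n\le T}\ \max\big(\|D_jB_n\|,\ \|A_{n,j}(I-\Pi_j)\|\big).$$

We set $L_T=\infty$ if $D_T$ is not injective. This number measures backward growth along the family and forward growth across it.

The particular choice of projections matters little. If another invariant family $\Pi'_n=D_nB_n'$ gives the value $L'$, then $L_T\le2L'^2$. This follows from $B_n-B'_n=B_TA_{T,n}(I-\Pi'_n)$ and $D_jB_T=D_jB'_T\Pi_T$.

**Theorem 1.** *Assume* (H). *Let $h$ be a Lipschitz probability density on $\mathbb R^d$ with compact support in $O_0$. There is a constant $C$ such that, for all $N\ge2$ and $T,L\ge1$, the particle system with $x_0\sim h$ can be coupled with a parameter $t\sim h$ so that*

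$$\mathbb P\Big(\max_{n\le T}\|x_n-z_n(t)\|>CLT\sqrt{\tfrac{\log N}N}\Big)\le\mathbb P(L_T(t)>L)+C\,\frac{L^4T^3(\log N)^{3/2}}{\sqrt N}.$$

**Corollary 1.** *In the setting of Theorem 1, there are couplings under which $\max_{n\le T_N}\|x_n-z_n(t)\|\to0$ in probability in each of the following cases.*

1. *$T^{-1}\log L_T\to0$ in probability, and $T_N=\lfloor K\log N\rfloor$ with $K$ arbitrarily large.*
2. *$\mathbb P(L_T>T^b)\to0$ for some $b\ge0$, and $T_N=\lfloor N^\alpha\rfloor$ with $0<\alpha<1/(8b+6)$.*

For the corollary, take $L=N^{1/9}$ in the first case and $L=T_N^b$ in the second.

**3.2. Tubes around an exact solution.** The proof rests on an estimate, with small *relative* error, of the probability that the particles follow a given solution. We state it in a form that also serves in Section 4.

Fix an exact solution $z$ and write $\Gamma_n=\Gamma_n(z_{n-1})$. A *frame* along $z$ consists of linear maps $B_n$ with values in $\mathbb R^d$ and positive definite matrices $\Sigma_n$ such that

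$$B_{n-1}=B_nA_n,\qquad\Sigma_{n-1}=\Sigma_n+B_n\Gamma_nB_n^*,\qquad B_nB_n^*\le\kappa\Sigma_n.\tag{4}$$

By (3), the last condition follows from the first two except at a terminal time. Note that $\Sigma_n\le\Sigma_{n-1}\le(1+\kappa)\Sigma_n$. Define

$$v_n=(x_n-z_n)/\varepsilon,\qquad u_n=\Sigma_n^{-1/2}B_nv_n,\qquad\psi_n=\gamma_{\Sigma_n}(B_nv_n).$$

Taylor's formula gives

$$v_n=A_nv_{n-1}+\zeta_n+O(\varepsilon\|v_{n-1}\|^2).\tag{5}$$

Let $R^2=a\log N$ with a fixed $a\ge4$. With the convention $\zeta_0=0$, let

$$\tau=\inf\{n\ge0:\ |u_n|>R\ \text{ or }\ \|\zeta_n\|>3R\}.$$

**Lemma 2.** *Suppose that $\|v_n\|\le\rho$ on $\{\tau>n\}$ for every $n$, where $\rho\ge R$, and that $\delta=\varepsilon R\rho^2$ is small enough. On $\{\tau\ge n\}$, for every $S\ge\Sigma_n$,*

$$\mathbb E[\gamma_S(B_nv_n)\mid\mathcal F_{n-1}]=e^{O(\delta)}\gamma_{S+B_n\Gamma_nB_n^*}(B_{n-1}v_{n-1}).\tag{6}$$

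*For $j<n$, on $\{\tau>j\}$,*

$$\mathbb E[\psi_n1_{\tau=n}\mid\mathcal F_j]\le Ce^{C\delta(n-j)}e^{-R^2/4}\gamma_{\Sigma_j+\Sigma_n}(B_jv_j).\tag{7}$$

We first deduce the theorem.

*Proof of Theorem 1.* Take $a=4$ and put $\beta=\varepsilon L^4T^3R^3$. We may assume that $\beta$ is small, since otherwise the assertion is trivial. Let $\mathcal T=\{t\in\operatorname{supp}h:L_T(t)\le L\}$. For $t\in\mathcal T$, use the maps $B_n$ of Section 3.1 and the terminal value

$$\Sigma_T=B_TB_T^*=(D_T^*D_T)^{-1}.$$

*Radius of the tube.* By (4), $\|D_n\Sigma_nD_n^*\|\le2TL^2$. Hence $\|\Pi_nv_n\|\le\sqrt{2T}LR$ on $\{\tau>n\}$. By (5),

$$(I-\Pi_n)v_n=\sum_{j=1}^nA_{n,j}(I-\Pi_j)\big(\zeta_j+O(\varepsilon\|v_{j-1}\|^2)\big).$$

Induction gives $\|v_n\|\le\rho:=6LTR$ on $\{\tau>n\}$. Lemma 2 therefore applies, with $T\delta\le36\beta$.

Let $P$ be the law of the path $x=(x_0,\dots,x_T)$. Both $\psi_T$ and $\tau$ are functions of $(x,t)$, and we define

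$$\mathbf Q(dx,dt)=\varepsilon^{-d}\,\psi_T\,1_{\tau>T}\,1_{\mathcal T}(t)\,P(dx)\,dt.$$

This measure is carried by pairs of paths at distance at most $\varepsilon\rho$. It remains to estimate its marginals.

*The second marginal.* Fix $t\in\mathcal T$ and put $m_n=\varepsilon^{-d}\mathbb E[\psi_n1_{\tau>n}]$. Since $B_0=I$ and $\Sigma_0\le2TL^2$,

$$m_0=\int_{|\Sigma_0^{-1/2}v|\le R}\gamma_{\Sigma_0}(v)\,h(t+\varepsilon v)\,dv\ge h(t)-C\varepsilon L\sqrt T-C/N.$$

Also $\varepsilon^{-d}\mathbb E\gamma_S(v_0)\le\|h\|_\infty$ for every $S$. Thus (6), and (7) with $j=0$, give

$$m_n\ge e^{-C\delta}m_{n-1}-C/N.$$

It follows that $m_T\ge h(t)-C\beta$. So $\mathbf Q_2\wedge h\,dt$ has mass at least $\mathbb P(L_T\le L)-C\beta$.

*The first marginal.* Fix $x$, and let $\mathcal T_x$ be the set of $t\in\mathcal T$ with $\tau>T$. If it is not empty, choose $t_*\in\mathcal T_x$. Operators written without an argument now refer to $t_*$.

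Let $t,t'\in\mathcal T_x$ and $e\in\mathbb R^d$. Each of the sequences $w_n=z_n(t)-z_n(t')$ and $w_n=D_n(t)e$ satisfies

$$w_n=A_nw_{n-1}+e_n,\qquad\|e_n\|\le C\varepsilon\rho\|w_{n-1}\|.$$

Variation of constants gives

$$w_n=D_nB_T\Pi_Tw_T+\sum_{j\le n}A_{n,j}(I-\Pi_j)e_j-\sum_{n<j\le T}D_nB_je_j.$$

Since $LT\varepsilon\rho$ is small, we obtain

$$\max_n\|w_n\|\le2L\|\Pi_Tw_T\|,\qquad\|(I-\Pi_T)w_T\|\le\alpha\|\Pi_Tw_T\|,\qquad\alpha=CL^2T\varepsilon\rho.$$

The first inequality shows that the map

$$y(t)=\Pi_T(x_T-z_T(t))/\varepsilon$$

is injective on $\mathcal T_x$. The second shows that the range of $D_T(t)$ is a graph of slope at most $\alpha$ over the range of $\Pi_T$. Hence $\|\Pi_T(t)-\Pi_T\|\le\alpha$, and

$$\varepsilon^{-d}\det\big(D_T(t)^*D_T(t)\big)^{1/2}\le(1+\alpha^2)^{d/2}\operatorname{Jac}y(t).$$

Furthermore $|u_T|=\|\Pi_T(t)v_T\|\le R$ and $\|y(t)\|\le|u_T|+\alpha\rho$. As $R\alpha\rho\le C\beta$, we conclude that

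$$\varepsilon^{-d}\psi_T\le(1+C\beta)\,(2\pi)^{-d/2}e^{-\|y(t)\|^2/2}\operatorname{Jac}y(t).$$

Integration over $\mathcal T_x$ gives $\mathbf Q_1\le(1+C\beta)P$. Section 2.4 completes the proof. □

*Proof of Lemma 2.* Put $B=S^{-1/2}B_n$, so that $\|B\|\le\sqrt\kappa$. The vector $w=v_n-\zeta_n$ is $\mathcal F_{n-1}$-measurable. By (5),

$$Bw=y+O(\varepsilon\rho^2),\qquad y=S^{-1/2}B_{n-1}v_{n-1},\qquad|y|\le\sqrt{1+\kappa}\,R.$$

Apply Lemma 1 to $f=\gamma_I(B\,\cdot)$, and put $S'=I+B\Gamma_n(x_{n-1})B^*$. The term of index $j$ is a bounded combination of derivatives of $\gamma_{S'}$ of order at most $3j$, evaluated at $Bw$. Therefore

$$\mathbb E[\gamma_I(Bv_n)\mid\mathcal F_{n-1}]=\gamma_{S'}(Bw)\big(1+O(\varepsilon R^3)\big)+O(\varepsilon^{j_0}).$$

Since $\gamma_{S'}(Bw)\ge N^{-C}$, a large fixed $j_0$ turns the last term into a relative error $O(\varepsilon)$. Replacing $Bw$ by $y$ changes the logarithm by $O(\varepsilon R\rho^2)$. Replacing $\Gamma_n(x_{n-1})$ by $\Gamma_n$ changes it by $O(\varepsilon\rho R^2)$. Division by $(\det S)^{1/2}$ gives (6).

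For (7), consider the two ways of leaving the tube. If $|u_n|>R$, then

$$\psi_n\le2^{d/2}e^{-R^2/4}\gamma_{2\Sigma_n}(B_nv_n),$$

and we apply (6). On $\{\tau\ge n\}$ we also have

$$\psi_n\le\gamma_{\Sigma_n}(0)\le Ce^{R^2/2}\gamma_{\Sigma_{n-1}+\Sigma_n}(B_{n-1}v_{n-1}),$$

while $\|\zeta_n\|>3R$ has conditional probability at most $2e^{-9R^2/8}$. This proves (7) for $j=n-1$. For smaller $j$, apply (6) repeatedly, with $S=\Sigma_i+\Sigma_n$ at time $i$. □

**3.3. An example with a critical point.** Let $E=\{-1,1\}$ and $\iota(\xi)=\xi$, so that a measure is represented by its mean. Choose $\Phi$ smooth, with $|\Phi|\le3/4$ and $\Phi(x)=4x^2-1/2$ on $[-1/2,1/2]$. Let $\eta_1$ have mean $t=\frac12\cos\alpha\in(-\frac12,\frac12)$. Then

$$z_n=\tfrac12\cos(2^{n-1}\alpha),\qquad D_n=2^{n-1}\frac{\sin(2^{n-1}\alpha)}{\sin\alpha},\qquad L_T\le\max_{1\le n\le T}\frac1{|\sin(2^{n-1}\alpha)|}.$$

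Since $\alpha$ has a bounded density, $\mathbb P(L_T>L)\le CT/L$. This system is chaotic and is not uniformly hyperbolic. Corollary 1 gives convergence of the trajectories for $N^{1/15}$ steps.

## 4. Application to hyperbolic attractors

**4.1. Formulation of the results.** From now on the kernels do not depend on $n$. Let $\Lambda\subset M$ be compact, with $\Phi(\Lambda)=\Lambda$. Since $\Phi$ need not be injective, we work on the space $\Omega$ of two-sided orbits in $\Lambda$. It carries the metric $\sum2^{-|n|}\|z_n-z'_n\|$ and the shift $\sigma$. Write $A^n(z)=(\Phi^n)'(z_0)$ and $S_Tg=\sum_{0\le n<T}g\circ\sigma^n$.

**(A)** The set $\Lambda$ is a mixing hyperbolic attractor, in the following sense.

1. It has an open neighborhood $\mathcal U\subset O$ on which $\operatorname{dist}(\Phi^n(x),\Lambda)\to0$ uniformly.
2. There are continuous projections $\Pi(z)$ onto subspaces $H^u(z)$ of finite dimension $d\ge1$. They satisfy $A^n(z)\Pi(z)=\Pi(\sigma^nz)A^n(z)$, and $A^n(z)$ maps $H^u(z)$ onto $H^u(\sigma^nz)$.
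3. With $B_n(z)=(A^n(z)|_{H^u(z)})^{-1}\Pi(\sigma^nz)$, we have $\|B_n(z)\|+\|A^n(z)(I-\Pi(z))\|\le C\vartheta^n$.
4. The shift is topologically mixing on $\Omega$.

Let $J(z)$ be the Jacobian of $\Phi'(z_0)$ on $H^u(z)$, and let $\mu$ be the equilibrium state of $-\log J$ on $\Omega$. This is the SRB measure: the proof of Lemma 3 shows that its conditional measures on unstable manifolds are equivalent to volume. A random element $Z$ with law $\mu$ is a stationary exact solution.

For a given initial configuration of the particles, define

$$\Delta_N(\ell,T,\delta)=\inf\ \mathbb P\Big(\max_{\ell\le n\le T}\|x_n-Z_n\|>\delta\Big),$$

where the infimum is over all couplings of the particle system with $Z\sim\mu$.

**Theorem 2.** *Assume* (H) *and* (A). *There are constants $b,\delta_*>0$ and $\mathcal V\ge0$ with the following property. Start from any configurations with $x_0\in\mathcal U$. Let $\ell_N=\lceil b\log N\rceil$ and $b\sqrt{\log N/N}\le\delta_N\le\delta_*$. If $T_N/N^2\to s\in[0,\infty)$, then*

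$$\Delta_N(\ell_N,T_N,\delta_N)\longrightarrow2\,\mathcal N\big(\tfrac12\sqrt{s\mathcal V}\big)-1.$$

*In particular the limit is $0$ if $T_N=o(N^2)$. If $\mathcal V>0$ and $T_N/N^2\to\infty$, the limit is $1$.*

The constant $\mathcal V$ is the asymptotic variance of a Hölder function $U$ constructed in Section 4.4. It vanishes if and only if the sum of $U$ over every periodic orbit is zero.

**Corollary 2.** *Assume* (H) *and* (A). *Let $F:O\to\mathbb R$ be smooth and bounded, with bounded derivatives. For $N\ge2$, $x_0\in\mathcal U$ and $T\le e^{cN}$,*

$$\Big\|\frac1T\sum_{n<T}F(x_n)-\int F(z_0)\,\mu(dz)\Big\|_{L^2}\le C\Big(\frac1N+\frac1{\sqrt T}+\frac{\log N}T\Big).$$

**4.2. Facts about the exact system.** We use the following standard results. For hyperbolic sets of noninvertible maps in Banach spaces, see [13] and [22, Section 15]. For Smale spaces and Gibbs measures, see [21, Chapter 7], [3] and [17]. SRB measures of injective maps in Hilbert space are treated in [14].

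**(F1) Shadowing.** There is $\delta_0>0$ with two properties. First, let a two-sided sequence $x$ stay within $\delta_0$ of $\Lambda$, with defects $e_j=\|x_j-\Phi(x_{j-1})\|\le\delta_0$. Then some $z\in\Omega$ satisfies

$$\|x_n-z_n\|\le C\sup_j\vartheta^{|n-j|}e_j.$$

Second, if $z,z'\in\Omega$ are $\delta_0$-close at all times $i\le n\le j$, then at those times

$$\|z_n-z_n'\|\le C\big(\vartheta^{n-i}\|z_i-z'_i\|+\vartheta^{j-n}\|z_j-z'_j\|\big).$$

**(F2) Unstable manifolds.** For a small $\delta_1<\delta_0/2$, put

$$W(y)=\{z\in\Omega:\ \sup_{n\le0}\|z_n-y_n\|<\delta_1\}.$$

The map $z\mapsto z_0$ identifies $W(y)$ with a $C^2$ graph over a neighborhood of $0$ in $H^u(y)$, tangent to $H^u(z)$ at each point. The size of the neighborhood and the $C^2$ bounds are uniform in $y$. We write $\operatorname{vol}$ for the Riemannian volume on this graph.

**(F3) Coding.** The projections $\Pi$ are Hölder, and $(\Omega,\sigma)$ is a Smale space. It has Markov partitions of arbitrarily small diameter. They give a Hölder coding $\pi$ by a mixing subshift of finite type, which is one-to-one almost everywhere for each Gibbs measure.

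**(F4) Limit theorems.** Let $g$ be Hölder with $\mu(g)=0$. Under $\mu$, the variable $T^{-1/2}S_Tg$ is asymptotically normal. The limiting variance vanishes exactly when $g$ sums to zero over every periodic orbit. Moreover $\mu(e^{S_Tg})\le Ce^{CT\|g\|^2}$, where $\|g\|$ is the Hölder norm.

The weighted bounds in (F1) follow from the unweighted ones by variation of constants and (A), after absorbing the quadratic terms. By (F1) and the Lipschitz property of $\Phi$, a point of $W(y)$ is a Hölder function of its coordinate $z_0$.

We need one consequence of these facts. Its proof is the classical argument of Sinai, Ruelle and Bowen.

**Lemma 3.** *There is a dense set $\Omega_0\subset\Omega$ with the following property. Let $y\in\Omega_0$. Let $h$ be a probability density on $W(y)$, supported within a small fixed distance of $y$, with Hölder norm at most a fixed power of $N$. For some $\ell=O(\log N)$, a point $z\sim h\operatorname{vol}$ can be coupled with a point $Z'\in\Omega$ so that*

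$$\frac{d\operatorname{Law}(Z')}{d\mu}=1+O(1/N),\qquad\operatorname{dist}(\sigma^{\ell+n}z,\sigma^nZ')\le C\vartheta^n\quad(n\ge0).$$

*Proof.* We also write $\mu$ for the lifted Gibbs measure on sequences $\omega$. Decompose

$$-\log J\circ\pi=g+f-f\circ\sigma,$$

where $f,g$ are Hölder and $g$ depends only on $(\omega_n)_{n\ge0}$. Let $\nu$ be the eigenmeasure of the transfer operator of $g$, with eigenvalue $e^p$.

Fixing a past $(\omega_n)_{n\le0}$ determines a *plaque*, that is, an unstable slice of a Markov rectangle. Plaques and their interiors have volumes bounded above and below. The words $\omega_1\dots\omega_n$ divide a plaque into pieces with disjoint interiors, which $\sigma^n$ maps onto plaques. By bounded distortion, each piece and its interior have volume comparable to $e^{np}\nu[\omega_0\dots\omega_n]$. Summing over the words gives $p=0$.

Covering closed sets by such pieces shows that the volume of a subset of a plaque is at most $C$ times the $\nu$-measure of its codes. For almost every past, the multiply coded points therefore have zero volume. Volume then lifts to a measure $\varrho\,\nu$ on futures, with $\varrho$ bounded above and below.

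The Jacobians of $\sigma$ for volume and for $\nu$ are $J$ and $e^{-g}$. Hence $\varrho e^{-f}$ is shift invariant, and by ergodicity $\varrho=c\,e^f$ for almost every past. By change of variables, this formula passes from a past to all its finite extensions.

For almost every $y$, recurrence gives an $n$ such that $\sigma^{-n}W(y)$ lies in a single plaque for which the formula holds. Let $\Omega_0$ be the set of these $y$. It is dense because $\mu$ has full support.

By comparison of volumes, the support of $h$ meets a bounded number of the plaques obtained from that plaque after $n$ steps. So the future of $z\sim h\operatorname{vol}$ has a $\nu$-density of Hölder norm at most $N^C$. By the Ruelle–Perron–Frobenius theorem, the law of $(\omega_{\ell+n})_{n\ge0}$ has density $1+O(N^C\vartheta^\ell)$ with respect to the one-sided marginal of $\mu$. Complete this sequence by a past drawn from the conditional law under $\mu$, and let $Z'$ be its image under $\pi$. The points $\sigma^\ell z$ and $Z'$ have the same future code, which gives the distance bound. □

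**4.3. The law of the shadowing solution.** We may assume that $N$ is large. Fix $K$ and consider horizons $T\le KN^2$. Put $r=\sqrt{40\log N}$. By (2), the event

$$\mathcal G=\{\|\zeta_n\|\le r\text{ for all }n\le T\}$$

has probability $1-O(N^{-3})$.

We first remove the transient. Given a small neighborhood of $\Lambda$, there is an $n_0$ such that every sequence started in $\mathcal U$ with small enough defects stays in that neighborhood from time $n_0$ on. This holds on $[n_0,2n_0]$ by uniform attraction and the Lipschitz property, and afterwards by induction.

Precede such a sequence, from time $n_0$ on, by the past of a nearby point of $\Omega$, and continue it by exact iteration. Then (F1) shows that, on $\mathcal G$, the particles are within $C\varepsilon r$ of $\Lambda$ after $O(\log N)$ steps. We restart the clock at that time and condition on the configuration. Thus we assume

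$$\|x_0-y_0\|\le C\varepsilon r\quad\text{for some }y\in\Omega_0.\tag{8}$$

All the estimates below are uniform over such configurations.

For $z\in\Omega$, identify $H^u(z)$ isometrically with $\mathbb R^d$ and use the frame

$$B_n=B_n(z),\qquad\Sigma_n=\sum_{j>n}B_j\Gamma_jB_j^*.$$

By (3) and (A), it satisfies (4), and $\kappa^{-1}\le\Sigma_0\le C$. Set $\psi(z,v)=\gamma_{\Sigma_0}(\Pi(z)v)$. Then

$$\psi_n=J_n(z)\,\psi(\sigma^nz,v_n),\qquad J_n=\prod_{0\le j<n}J\circ\sigma^j.\tag{9}$$

A series whose $j$th term has size $O(\vartheta^j)$ and Hölder constant $O(C^j)$ is Hölder, with a smaller exponent. In particular $\Sigma_0$, viewed as an operator on $H$, is Hölder in $z$.

If $\|v_0\|\le R$, the induction used for Theorem 1 now involves geometric sums. It gives $\|v_n\|\le\rho=CR$ on $\{\tau>n\}$, for all $n$. Lemma 2 applies with $\delta=O(\varepsilon R^3)$.

Let $\chi$ be the piecewise linear function of $\|v_0\|$ that equals 1 up to $R/(4\sqrt\kappa)$ and vanishes beyond $R/(2\sqrt\kappa)$. On its support, $|u_0|\le R/2$. For $z\in W(y)$ define

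$$h(z)=\varepsilon^{-d}\chi\,\psi_0,\qquad\mathbf Q(dx,dz)=\varepsilon^{-d}\chi\,\psi_T1_{\tau>T}\,P(dx)\operatorname{vol}(dz).$$

Write the first marginal of $\mathbf Q$ as $\varpi(x)P(dx)$.

**Proposition 1.** *Let $F$ be as in Corollary 2, and let the constant $a$ be large enough. The following hold uniformly in $T\le KN^2$ and $|\theta|\le1$.*

(i) *We have $\varpi\le1+O(N^{-c})$ everywhere and $\varpi=1+O(N^{-c})$ on $\mathcal G$. Also $\int h\,d\operatorname{vol}=1+O(N^{-c})$.*

(ii) *There are Hölder functions $U_\theta,U'_\theta$ on $\Omega$, polynomial in $\theta$ and independent of $N$, such that*

$$\varepsilon^{-d}\chi\,\mathbb E\Big[e^{\theta\sum_{n<T}(F(x_n)-F(z_n))}\psi_T1_{\tau>T}\Big]=h(z)\exp\Big(\frac{S_TU_\theta(z)}N+\frac{S_TU'_\theta(z)}{N^2}+O(N^{-1/3})\Big).$$

*The functions $U=U_0$ and $U'=U'_0$ do not depend on $F$.*

The proposition is proved in Section 4.4. We first draw its consequences.

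*Proof of Theorem 2.* Let $P_h$ be the normalization of $h\operatorname{vol}$. It satisfies the assumptions of Lemma 3. Put

$$\mathcal Y=S_TU/N+S_TU'/N^2.$$

By (i), we can adjoin to the particle path $x$ a random orbit $z$ so that the law of $(x,z)$ is within $O(N^{-c})$ of $\mathbf Q$ in total variation. With probability $1-O(N^{-c})$, we then have $\|x_n-z_n\|\le\varepsilon\rho$ for all $n\le T$. By (ii) with $\theta=0$,

$$\|\operatorname{Law}(z)-e^{\mathcal Y}P_h\|_{TV}=O(N^{-c}),\qquad P_h(e^{\mathcal Y})=1+O(N^{-c}).\tag{10}$$

Let $\mathcal V$ be the asymptotic variance of $U-\mu(U)$, and suppose that $T/N^2\to s$. In the coupling of Lemma 3, the values of $\mathcal Y$ at the two points differ by $O(\log N/N)$. By (F4), under $P_h$ the variable $\mathcal Y-T\mu(U)/N$ is therefore asymptotically normal, with mean $s\mu(U')$ and variance $s\mathcal V$. Each of its exponential moments stays bounded.

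Taking $T=N^2$ in (10) gives

$$e^{N\mu(U)}\big(e^{\mu(U')+\mathcal V/2}+o(1)\big)\to1.$$

Consequently

$$\mu(U)=0,\qquad\mu(U')=-\mathcal V/2.\tag{11}$$

For general $s$, the limit law of $\mathcal Y$ under $P_h$, and under $\mu$, is thus normal with mean $-s\mathcal V/2$ and variance $s\mathcal V$. By (10) and uniform integrability, the limit law of $\mathcal Y(z)$ for the shadow $z$ is normal with mean $s\mathcal V/2$ and the same variance. Moreover, the probability of disagreement in a maximal coupling of $\operatorname{Law}(z)$ and $P_h$ tends to

$$\lim P_h\big((1-e^{\mathcal Y})^+\big)=2\mathcal N\big(\tfrac12\sqrt{s\mathcal V}\big)-1.\tag{12}$$

*Upper bound.* Glue together four couplings: that of $x$ with $z$, the maximal coupling of $z$ with $P_h$, the coupling of Lemma 3, and a maximal coupling of $Z'$ with $\mu$. After a shift of the time index, this produces $Z\sim\mu$. Outside an event whose probability has limit at most (12), we have $\|x_n-Z_n\|\le\varepsilon(\rho+1)$ for $C\log N\le n\le T$. This proves the upper bound when $b$ is large.

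*Lower bound.* We may assume $s\mathcal V>0$. Take $\delta_*=\delta_0/2$. Given any coupling of $x$ and $Z\sim\mu$, adjoin $z$ as above. Suppose that the coupling succeeds and that $z$ shadows $x$. Then $z$ and $Z$ are $\delta_0$-close throughout the window, and (F1) gives

$$\mathcal Y(z)-\mathcal Y(Z)=O(\log N/N).$$

The limit laws have no atoms, so the probability of failure is at least

$$\mathbb P(\mathcal Y(z)>0)-\mu(\mathcal Y>0)-o(1).$$

This tends to the value in (12).

The last assertion of the theorem follows because $\Delta_N$ is nondecreasing in $T$. □

*Proof of Corollary 2.* Assume that $F$ has mean zero under $\mu$, and first let $T\le N^2$. The transient contributes $O(\log N/T)$ to the average, so we may assume (8). Take $\theta=\pm T^{-1/2}$, and note that $|\theta|\ge1/N$.

We have $\varpi\ge1/2$ on $\mathcal G$ and $U_\theta=U+O(|\theta|)$. Proposition 1, Lemma 3, (11) and (F4) give

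$$\mathbb E\big[e^{\theta\sum_{n<T}F(x_n)}1_{\mathcal G}\big]\le C\,P_h\big(e^{S_T(\theta F+U/N)}\big)\le Ce^{C|\theta|\log N}.$$

On $\mathcal G$ the sum therefore has $L^2$ norm at most $C(\sqrt T+\log N)$. The complement of $\mathcal G$ contributes $O(N^{-3/2})$ to the norm of the average.

For larger $T$, divide time into blocks of length between $\lfloor N^2/2\rfloor$ and $N^2$, and use Minkowski's inequality. By (2) and the argument preceding (8), every block starts in $\mathcal U$, except with probability at most $2Te^{-c'N}$. It suffices to take $c<c'$. □

**4.4. An approximate eigenfunction.** The error in (6) is too large to be summed over $N^2$ steps. We reduce it by correcting $\psi$ with a polynomial.

Call $q(z,v)$ *admissible* if it is a polynomial of bounded degree in $v\in H$, with coefficients that are Hölder in $z$ and polynomial in $\theta$. The coefficients are bounded multilinear forms, measured in operator norm.

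**Lemma 4.** *There are functions $U_\theta,U'_\theta$ as in Proposition 1, and admissible $q_j$ of degree at most $3j$, such that $Q=1+\sum_{j=1}^4\varepsilon^jq_j$ has the following property. For $z\in\Omega$, $|\theta|\le1$, and any configuration with $x_0=z_0+\varepsilon v$ and $\|v\|\le\rho$,*

$$e^{\theta(F(x_0)-F(z_0))}J(z)\,\mathbb E(\psi Q)(\sigma z,v_1)=(\psi Q)(z,v)\exp\Big(\frac{U_\theta(z)}N+\frac{U'_\theta(z)}{N^2}+O(\varepsilon^5\log^CN)\Big).$$

*Proof. Step 1: expansion.* Let $A=\Phi'(z_0)$, and let $G$ be centered Gaussian with covariance $\Gamma_1$. For any polynomial $q$, Gaussian conditioning gives

$$J(z)\,\mathbb E\big[\psi(\sigma z,Av+G)\,q(Av+G)\big]=\psi(z,v)\,\mathbb Eq(\tilde Av+\tilde G),\tag{13}$$

where $\tilde G$ is centered Gaussian and

$$\tilde A=A-\Gamma_1B_1^*\Sigma_0^{-1}B_0,\qquad\operatorname{Cov}\tilde G=\Gamma_1-\Gamma_1B_1^*\Sigma_0^{-1}B_1\Gamma_1.$$

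Define $\mathcal L_0q(z,v)=\mathbb Eq(\sigma z,\tilde Av+\tilde G)$. This operator preserves admissibility and parity in $v$, and it does not raise the degree.

Let $q$ be admissible and put $f=(\psi q)(\sigma z,\cdot)$. We have

$$v_1=w+\zeta_1,\qquad w=\varepsilon^{-1}\big(\Phi(z_0+\varepsilon v)-\Phi(z_0)\big).$$

Apply Lemma 1 to $f$. Then expand in $\varepsilon$, up to order $j_0$, the dependence on $w$, on $x_0$ and on the exponential weight. The coefficient of $\varepsilon^j$ is a finite sum of contractions of $\mathbb E\nabla^lf(Av+G)$ with tensors homogeneous of degree $i$ in $v$, where

$$i+l\equiv j\pmod2,\qquad i+l\le3j.$$

Indeed, these relations are preserved under products, and they hold for each basic factor:

- the operators $\varepsilon^jP_j(z_0)$;
- the terms $\varepsilon^{i-1}\Phi^{(i)}v^i\cdot\nabla$, with $i\ge2$, coming from $w$;
- the terms $\varepsilon^i\Gamma^{(i)}v^i\cdot\nabla^2$, with $i\ge1$, coming from the covariance;
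- the terms $\varepsilon^iv^i$ coming from $F$ and from the coefficients of the $P_j$.

Each $\nabla^lf$ is $\psi$ times a polynomial, so (13) applies to it. Since $\psi(z,v)\ge N^{-C}$ for $\|v\|\le\rho$, a large $j_0$ makes the remainder negligible relative to $\psi$. We obtain

$$\frac{e^{\theta(F(x_0)-F(z_0))}J(z)\,\mathbb E(\psi q)(\sigma z,v_1)}{\psi(z,v)}=\sum_{j=0}^4\varepsilon^j\mathcal L_jq(z,v)+O(\varepsilon^5\log^CN).\tag{14}$$

The linear operator $\mathcal L_j$ preserves admissibility, raises the degree by at most $3j$, and multiplies the parity by $(-1)^j$.

*Step 2: the conditioned dynamics contracts.* Let $\tilde v_0=v$ and $\tilde v_n=\tilde A(\sigma^{n-1}z)\tilde v_{n-1}$. In the frame along $z$ this reads

$$\tilde v_n=A_n\tilde v_{n-1}-\Gamma_nB_n^*\Sigma_{n-1}^{-1}B_{n-1}\tilde v_{n-1}.$$

Applying $B_n$ and using (4), we see that $e=\Sigma_n^{-1}B_n\tilde v_n$ does not depend on $n$. In particular $|e|\le C\|v\|$. Writing $\Pi_n=\Pi(\sigma^nz)$, we get

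$$\Pi_n\tilde v_n=\sum_{j>n}A^n(z)B_j\Gamma_jB_j^*e,$$

$$(I-\Pi_n)\tilde v_n=A^n(z)(I-\Pi_0)v-\sum_{j=1}^nA_{n,j}(I-\Pi_j)\Gamma_jB_j^*e.$$

By (A), $\|\tilde v_n\|\le C(n+1)\vartheta^n\|v\|$.

For admissible $f$, it follows that

$$\mathcal L_0^nf(z,v)=\mathbb Ef(\sigma^nz,\tilde v_n+G^{(n)}),$$

where the centered Gaussian vectors $G^{(n)}$ have bounded moments and do not depend on $v$. Hence the terms of the series

$$q(z,v)=\sum_{n\ge0}\big(\mathcal L_0^nf(z,v)-\mathcal L_0^nf(z,0)\big)$$

have exponentially small coefficients. Their Hölder constants grow at most exponentially, so $q$ is admissible. It solves

$$q-\mathcal L_0q=f-V\tag{15}$$

for a Hölder function $V$ of $z$ alone. If $f$ is even, so is $q$. If $f$ is odd, then $q$ is odd and $V=0$.

*Step 3: the correctors.* Put $q_0=1$. For $j=1,\dots,4$, use (15) to solve

$$q_j-\mathcal L_0q_j=\sum_{i=1}^j\mathcal L_iq_{j-i}-\sum_{i=1}^{j-1}V_iq_{j-i}-V_j.\tag{16}$$

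By induction, $q_j$ has parity $(-1)^j$ and $V_1=V_3=0$. By (16), the right side of (14), applied to $Q$, equals

$$(1+\varepsilon^2V_2+\varepsilon^4V_4)\,Q+O(\varepsilon^5\log^CN).$$

Since $Q=1+o(1)$ for $\|v\|\le\rho$, the lemma holds with $U_\theta=V_2$ and $U'_\theta=V_4-V_2^2/2$. □

*Proof of Proposition 1.* We begin with (ii). Fix $z$ with $\chi>0$, and put

$$m_n=\mathbb E\Big[e^{\theta\sum_{i<n}(F(x_i)-F(z_i))}\psi_n\,Q(\sigma^nz,v_n)\,1_{\tau>n}\Big].$$

Let $m'_n$ be the same expression with $1_{\tau=n}$ in place of $1_{\tau>n}$. By (9) and Lemma 4,

$$m_n+m'_n=m_{n-1}\exp\Big(\frac{U_\theta(\sigma^{n-1}z)}N+\frac{U'_\theta(\sigma^{n-1}z)}{N^2}+O(\varepsilon^5\log^CN)\Big).\tag{17}$$

By (A) and the bound $\Sigma_0\ge\kappa^{-1}$, there is a fixed $n_1$ such that $\Sigma_n\le\Sigma_{n-n_1}/8$ for all $n\ge n_1$. Let $j=\max(n-n_1,0)$. On $\{\tau>j\}$,

$$\gamma_{\Sigma_j+\Sigma_n}(B_jv_j)\le e^{R^2/16}\psi_j.$$

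For $n\ge n_1$ this follows from $|u_j|\le R$ and the choice of $n_1$. For $n<n_1$ it follows from $|u_0|\le R/2$ and $\Sigma_n\le\Sigma_0$.

We always have $\|v_n\|\le2/\varepsilon$, so $|Q|\le CN^4$. Inside the tube, $Q=1+O(\varepsilon\log^CN)$. Thus, for $a\ge40$, (7) gives

$$|m'_n|\le CN^4e^{-3R^2/16}m_j\le N^{-3}m_j.$$

By induction in (17), every ratio $m_n/m_{n-1}$ lies in $[1/2,2]$. Hence $|m'_n|\le CN^{-3}m_{n-1}$. Multiplying (17) over at most $KN^2$ steps leaves a total relative error $O(\varepsilon\log^CN)$. Removing $Q$ at times $0$ and $T$ costs an error of the same order. This proves (ii).

For (i), we first compute a Gaussian integral on an unstable manifold. Let $z^*\in\Omega$ and $x=z_0^*+\varepsilon v^*$ with $\|v^*\|\le\log N$. By (F2), the nearby points of $W(z^*)$ can be written as

$$z_0=z_0^*+\varepsilon t+O(\varepsilon^2|t|^2),\qquad t\in H^u(z^*).$$

For $|t|\le C\log N$, the Hölder continuity of $\Pi$ and $\Sigma_0$ gives

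$$\varepsilon^{-d}\psi\big(z,(x-z_0)/\varepsilon\big)\operatorname{vol}(dz)=\big(1+O(N^{-c})\big)\,\gamma_{\Sigma_0(z^*)}\big(\Pi(z^*)v^*-t\big)\,dt.\tag{18}$$

The integral of (18) over this region is at most $1+O(N^{-c})$. The part where $|t-\Pi(z^*)v^*|\le r$ already contributes $1-O(N^{-c})$.

Now fix the path $x$, and choose an orbit $z^*$ that contributes to $\varpi(x)$, if there is one. Every other contributing orbit $z$ is within $2\varepsilon\rho$ of $z^*$ at times $0,\dots,T$. By (F1), it is within $C\varepsilon\rho$ at negative times. Hence $\sigma^Tz\in W(\sigma^Tz^*)$. The change of variables $z\mapsto\sigma^Tz$ absorbs the factor $J_T$ in (9), and (18) gives $\varpi\le1+O(N^{-c})$.

On $\mathcal G$, apply (F1) to the sequence

$$\dots,y_{-2},y_{-1},x_0,\dots,x_T,\Phi(x_T),\Phi^2(x_T),\dots$$

It is shadowed within $C\varepsilon r$ by an orbit $z^*$. Consider the points of $W(\sigma^Tz^*)$ in the part of the integral singled out after (18). By (F1), each has the form $\sigma^Tz$, with $z\in W(y)$ and $\|v_n\|\le Cr$ for $0\le n\le T$. This constant $C$ does not depend on $a$. For large $a$, all these points therefore satisfy $\chi=1$ and $\tau>T$. This gives $\varpi\ge1-O(N^{-c})$.

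The assertion about $h$ is the case $T=0$. □

**4.5. A master equation with horizon exactly $N^2$.** Let $E=\mathbb R/2\pi\mathbb Z$, with $\lambda$ uniform and $H=H^{-1}(E)$. Consider

$$X_n=2X_{n-1}+g\int\sin(\xi-X_{n-1})\,\eta_{n-1}(d\xi)+W_n,\tag{19}$$

where $W_n$ has density $1+\frac12\cos w$ with respect to $\lambda$. Everything below applies both to the algorithm of [7] and to the McKean particle system.

Every measure $\phi(\eta)$ has a density of the form $1+2\varrho\cos(\xi-\alpha)$. Let $\mathsf J_i$ denote the Bessel functions. If $\eta$ itself has this form, the first Fourier coefficient of $\phi(\eta)$ is

$$\tfrac14e^{2i\alpha}\big(\mathsf J_2+\varrho\,\mathsf J_1+\varrho\,\mathsf J_3\big)(g\varrho)=\tfrac14e^{2i\alpha}(1+4/g)\,\mathsf J_2(g\varrho).$$

On the plane of these densities, the system is therefore

$$g\varrho\mapsto(1+g/4)\,\mathsf J_2(g\varrho),\qquad\alpha\mapsto2\alpha.$$

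Let $s_*\approx3.05$ be the first positive maximum point of $\mathsf J_2$, and choose $g=4(s_*/\mathsf J_2(s_*)-1)\approx21.1$. Then $s_*$ is a fixed point of the radial map, with zero derivative. The circle $\Lambda=\{\varrho=s_*/g\}$ is an attractor, on which the dynamics is angle doubling.

At points of $\Lambda$, the derivative $\Phi'$ maps $H$ into the plane and annihilates the radial direction. So $A^2(z)$ has rank one, and (A) holds with $\Pi=(A^2|_{H^u})^{-1}A^2$.

For (19), rotating a configuration by $\alpha$ rotates the next one by $2\alpha$. The construction of $U$ respects this symmetry, so $U$ is constant. By (11), $U=0$. Thus the exceptional case $\mathcal V=0$ does occur. An arbitrarily small change removes it.

Let $z^*$ be the fixed point $\alpha=0$, and let $e$ be the derivative in $\alpha$ of the circle at that point. Write $\Pi(z^*)v=l_1(v)e$, and let $l_2(v)$ be the integral of $\cos2\xi$ against $v$. Add to the right side of (19) the term

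$$\beta\,l_1(\bar\eta_{n-1}-z^*)\,l_2(\bar\eta_{n-1})^2.\tag{20}$$

**Proposition 2.** *For every $\beta\ne0$, the master equation* (19) *with the additional term* (20) *satisfies* (H) *and* (A), *and $\mathcal V>0$. Hence $\Delta_N(\ell_N,T_N,\delta_N)\to0$ if and only if $T_N=o(N^2)$.*

*Proof.* Hypothesis (H) holds as in Section 2.1. The range of $\Phi$ is still contained in the plane above, on which $l_2$ vanishes. So the dynamics on the plane is unchanged, as are $\Phi'$ and $\Gamma$ on $\Lambda$. This gives (A).

At $x_0=z^*+\varepsilon v$, the additional rotation has angle $\beta\varepsilon^3l_1(v)l_2(v)^2$. It changes the conditional mean of $v_1$ by $\beta\varepsilon^2l_1(v)l_2(v)^2e$, up to terms of order $\varepsilon^3$. It changes the moments of the noise only at order $\varepsilon^3$. Hence $\mathcal L_0$, $\mathcal L_1$ and $q_1$ are unchanged at $z^*$. Since $B_0v=l_1(v)e$ and $B_1e=e/2$, differentiation of the Gaussian density shows that $\mathcal L_21$ changes by

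$$-\beta\,\frac{\|e\|^2}{2\Sigma_0}\,l_1(v)^2l_2(v)^2.$$

Integrate (16), with $j=2$ and $\theta=0$, against the invariant Gaussian law of $\mathcal L_0$ at $z^*$. Since $U=0$ when $\beta=0$, we find

$$U(z^*)=-\beta\,\frac{\|e\|^2}{2\Sigma_0}\,\mathbb E\big[l_1(v)^2l_2(v)^2\big].$$

The covariance of this Gaussian law dominates $\operatorname{Cov}\tilde G$, and by (4),

$$\operatorname{Cov}\tilde G=\Gamma_1^{1/2}\big(I+\Gamma_1^{1/2}B_1^*\Sigma_1^{-1}B_1\Gamma_1^{1/2}\big)^{-1}\Gamma_1^{1/2}\ge\frac{\Gamma_1}{1+\kappa}.$$

Under $\Gamma_1$, the functional $l_1$ has positive variance, by (3) and the relation $l_1\circ A=2l_1$. So does $l_2$, because $\cos2\xi$ is not constant. Both are therefore nonzero almost surely, and $U(z^*)\ne0$.

Since $\mu(U)=0$ and $z^*$ is a fixed point, (F4) gives $\mathcal V>0$. The last assertion follows from Theorem 2, applied along subsequences. □
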